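\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\br}{\bm{r}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\hx}{\widehat{\bm{x}}}
\newcommand{\hv}{\widehat{\bm{v}}}
\newcommand{\xrs}{\bm{x}^{\rm RS}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}

\title{An exact finite-size form of the replica solution\\
of compressed sensing based on $L_p$-norm minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the reconstruction of an $N$-dimensional vector from $P$ Gaussian
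linear constraints by minimization of the $L_p$-norm, $p\ge1$. For
$N\to\infty$, the replica method reduces this problem to single-site problems
coupled by two scalar equations. We ask what the same equations describe when
they are written for a finite number of sites. We prove that their solution is
distributed exactly as the true reconstruction from a random number of
constraints. The law of this number depends neither on the signal nor on the
cost, which may be any coercive convex function. For $p=1$, conditioning the
replica solution on having $P$ non-zero elements gives exactly the law of a
failed reconstruction from $P$ constraints. We also find the distribution of
the reconstruction in closed form for all $N$, $P$ and $p\ge1$. For $p=1$ below
the reconstruction limit, it follows that $n$ sites decouple in total variation
if and only if $n=o(N)$, and that the mean square error obeys a central limit
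theorem with an explicit variance.
\end{abstract}

\section{Introduction}

{\em Compressed sensing} recovers a sparse signal $\bx^0\in\mR^N$ from $P<N$
linear measurements $\by=F\bx^0$ \cite{CRT,DonohoCS}. The standard scheme
minimizes $\|\bx\|_p=\sum_i|x_i|^p$ under the constraint $F\bx=\by$.
Kabashima, Wadayama and Tanaka \cite{KWT} analyzed it for Gaussian $F$ by the
replica method, in the limit $N\to\infty$ with $\alpha=P/N$ fixed. For $p=1$
they obtained the critical rate $\alpha_c(\rho)$ for signals of density $\rho$,
which agrees with the weak threshold of Donoho and Tanner \cite{Donoho,DT}.

Their replica symmetric (RS) solution contains more than the threshold. It
describes each element of the reconstruction as the minimizer of a single-site
cost in a Gaussian field, with parameters fixed by saddle point equations.
These equations still make sense for finite $N$, if one draws a field for each
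site and replaces the Gaussian integrals by averages over the sites. They then
define a random vector of $\mR^N$ without reference to any matrix. How is this
vector related to the true reconstruction at the same $N$, for instance at the
sizes $N=10,\ldots,30$ of the experiments in \cite{KWT}?

Earlier studies relate the two only approximately. The single-site description
was developed by the replica method in \cite{RFG}. It was proved for averages
of regular functions over the sites by message passing, for the Lasso in
\cite{BM} and for the risk of minimum $L_1$-norm interpolation in \cite{LW}.
Gordon's inequality \cite{Gordon} and its convex form \cite{Stojnic1,TOH}
compare the optimal {\em value} with that of an auxiliary problem. This
transfers a property of the minimizer if its violation raises the cost by more
than the fluctuations, and it gives, for example, concentration of the
empirical distribution in Wasserstein distance \cite{MM}. The Kac--Rice formula
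has been applied to related problems at exponential accuracy \cite{AMS}.
Exact formulas and a central limit theorem are known for the probability of
success \cite{DT,ALMT,Stojnic2,GNP}, but they do not describe the vector that
is returned upon failure. Exact densities of Lasso-type estimators are known in
a different setting, where the matrix is fixed and the noise is random
\cite{Zhou,Tian}.

In this Letter we show that the relation is an identity. The finite-size RS
solution is the true reconstruction with a random number of constraints
(Theorem~\ref{thm1}), and for $p=1$ this number can be read off from the
solution (Corollary~\ref{cor1}). The identity yields the distribution of the
reconstruction in closed form (Theorem~\ref{thm2}). This in turn determines the
fluctuations of the $L_1$-reconstruction and the exact range in which its sites
are independent (Theorem~\ref{thm3}).

The closest earlier work is in integral geometry. For optimal values alone,
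Theorem~\ref{thm1} is a form of the conic kinematic formula \cite{SW,ALMT}.
That formula has local versions due to Glasauer \cite{Glasauer}, with which
Amelunxen and B\"urgisser \cite{AB} expressed the law of the rank of the
solution of a Gaussian semidefinite program. Our proof of Theorem~\ref{thm1}
adapts the face-by-face argument for polyhedral cones (see \cite{AL}), and the
comparison of coefficients in Theorem~\ref{thm2} is modeled on local Steiner
formulas \cite{SW}. To our knowledge, the statements below about the
reconstructed vector are new.

\section{Problem setting}

Let $N\ge2$, and let $\bx^0\in\mR^N$ be arbitrary. The $P\times N$ matrix $F$
has independently and identically distributed (i.i.d.) centered Gaussian
entries. The reconstruction depends only on $\ker F$, which is uniformly
distributed. The results therefore also cover the rotationally invariant
ensembles of full rank treated in \cite{KWT}.

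For generality, the cost is any convex function $f:\mR^N\to\mR$ such that
$f(\bx)\to\infty$ as the Euclidean norm $|\bx|$ tends to infinity. For a closed
convex cone $\cC$, let $\bx(\cC)$ be the minimizer of $f$ on $\bx^0+\cC$. If
there are several, we take the one nearest to $\bx^0$. The reconstruction is
\begin{equation}
\hx_P=\bx(\ker F),\qquad P=0,1,\ldots,N .
\end{equation}
Thus $\hx_0$ is a global minimizer of $f$, and $\hx_N=\bx^0$. We speak of
{\em failure} when $\hx_P\ne\bx^0$, and of {\em $L_p$-reconstruction} when
$f(\bx)=\|\bx\|_p$. Throughout, $\bu=\bx-\bx^0$ denotes the error.

The single-site problem of \cite{KWT} has the solution
\[
\eta_\theta(r)=\arg\min_x\Big\{\frac{(x-r)^2}{2\theta}+|x|^p\Big\},
\]
which is soft thresholding for $p=1$. The stationarity conditions of the RS
free energy, eq.~(7) of \cite{KWT}, can be written as
\begin{equation}
x=\eta_\theta(x^0+\tau z),\qquad
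\E(x-x^0)^2=\alpha\tau^2,\qquad
\E\,z(x-x^0)=\alpha\tau ,
\label{RS}
\end{equation}
where $z$ is standard Gaussian and independent of $x^0$. In the notation of
\cite{KWT}, $\widehat Q=\widehat m=1/\theta$ and
$\widehat\chi=\tau^2/\theta^2$.

For the finite-size version, we fix $\alpha\in(0,1)$, draw $\bz$ uniformly from
the sphere $|\bz|^2=N$, and seek $\tau,\theta>0$ such that
\begin{equation}
\bx=\eta_\theta(\bx^0+\tau\bz),\qquad
\frac1N|\bx-\bx^0|^2=\alpha\tau^2,\qquad
\frac1N\bz\cdot(\bx-\bx^0)=\alpha\tau .
\label{RSN}
\end{equation}
Here $\eta_\theta$ acts on each element. For a general cost, the first equation
means that $\bx^0+\tau\bz-\bx\in\theta\,\partial f(\bx)$.

\section{Analysis}

We first convert eq.~(\ref{RSN}) to a minimization problem, which is a version
of the auxiliary problem of \cite{Stojnic1,TOH}. Define a circular cone and its
minimizer by
\begin{equation}
\cC_\alpha(\bz)=\{\bu:\ \bz\cdot\bu\ge\sqrt{\alpha N}\,|\bu|\},\qquad
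\xrs=\bx(\cC_\alpha(\bz)).
\end{equation}
A point $\bx\in\bx^0+\cC$ minimizes $f$ on that set if and only if some
$\bv\in\partial f(\bx)$ is orthogonal to $\bu$ and lies in the dual cone
$\cC^*=\{\bv:\bv\cdot\bu'\ge0\mbox{ for all }\bu'\in\cC\}$. We call such a
$\bv$ a {\em multiplier}.

The dual of $\cC_\alpha(\bz)$ is $\cC_{1-\alpha}(\bz)$, and the half-angles of
these two cones add up to $\pi/2$. Non-zero vectors $\bu$ and $\bv$ of the two
cones are therefore orthogonal only if they lie on the boundaries, in a common
plane with $\bz$ and on opposite sides of it. Hence, if $\bx$ is neither
$\bx^0$ nor a global minimizer of $f$, the optimality condition reads
\begin{equation}
\bv\in\partial f(\bx),\qquad \bu\cdot\bv=0,\qquad
\frac{\bz}{\sqrt N}=\sqrt\alpha\,\frac{\bu}{|\bu|}
+\sqrt{1-\alpha}\,\frac{\bv}{|\bv|}.
\label{KKT}
\end{equation}
This gives eq.~(\ref{RSN}) with $\tau=|\bu|/\sqrt{\alpha N}$ and
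$\theta=\tau\sqrt{(1-\alpha)N}/|\bv|$. Conversely, a solution of
eq.~(\ref{RSN}) satisfies eq.~(\ref{KKT}) with $\bv=(\tau\bz-\bu)/\theta$.
Thus $\xrs$ is the finite-size RS solution, completed by two degenerate cases.
One of them, $\xrs=\bx^0$, is the success solution of \cite{KWT}.

For $1\le k\le N-1$, set
\begin{equation}
w_k(\alpha)=
\frac{\Gamma(\frac N2)}{2\,\Gamma(\frac{k+1}2)\,\Gamma(\frac{N-k+1}2)}\,
\alpha^{(k-1)/2}(1-\alpha)^{(N-k-1)/2}.
\label{weights}
\end{equation}
Let $w_0(\alpha)$ and $w_N(\alpha)$ be the fractions of the unit sphere
occupied by $\cC_\alpha$ and $\cC_{1-\alpha}$, respectively. These $N+1$
numbers sum to one.

\begin{theorem}\label{thm1}
For every cost $f$, signal $\bx^0$, $\alpha\in(0,1)$ and Borel set
$\cA\subset\mR^N$,
\begin{equation}
\Pr(\xrs\in\cA)=\sum_{k=0}^N w_k(\alpha)\Pr(\hx_k\in\cA).
\label{mixture}
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{appA}. Two consequences deserve mention
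here.

The first concerns the transfer of events. Put $\alpha=P/N$ with
$1\le P\le N-1$. The Stirling bounds
$\Gamma(t)\ge\sqrt{2\pi}\,t^{t-1/2}e^{-t}$ and
$\Gamma(t+\frac12)\le\sqrt{2\pi}\,t^te^{-t}$ give
$1/w_P\le2\sqrt{\pi N\alpha(1-\alpha)}\le\sqrt{\pi N}$. Keeping one term of
eq.~(\ref{mixture}), we obtain
\begin{equation}
\Pr(\hx_P\in\cA)\le\sqrt{\pi N}\,\Pr(\xrs\in\cA)
\qquad\mbox{for every Borel set }\cA .
\label{transfer}
\end{equation}
Unlike a comparison of optimal values, this requires no gap in the cost, no
strong convexity and no regularity of $\cA$. It applies as it stands to
supports, ranks and extreme elements.

The second concerns inversion. Apart from constants and a common factor,
$w_1,\ldots,w_{N-1}$ are distinct powers of $\sqrt{\alpha/(1-\alpha)}$, so they
are linearly independent functions of $\alpha$. Since $\hx_0$ and $\hx_N$ are
deterministic, the finite-size RS solutions determine the law of every $\hx_P$.
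We next carry out this inversion for the $L_p$-reconstruction.

\section{Results}

In this section $1\le P\le N-1$. For a set $T$ of sites, $\bu_T$ denotes the
restriction of $\bu$ to $T$, and $F_T$ the corresponding columns of $F$.

\subsection{$p=1$}\label{secp1}

The following standard facts hold almost surely. Upon failure, the support $T$
of $\hx_P$ and the multiplier $\hv_P$ satisfy
\begin{equation}
|T|=P,\qquad \bx^0_{T^c}\ne0,\qquad |\widehat v_i|<1\ \ (i\notin T),
\label{generic}
\end{equation}
and the multiplier is unique.

Indeed, the restriction of the row space of $F$ to any $P+1$ sites is a random
hyperplane, which contains no sign vector. A multiplier therefore has at most
$P$ elements of modulus one, so $|T|\le P$ and $F_T$ is injective. The
constraint reads $F_T\bu_T=F_{T^c}\bx^0_{T^c}$, so failure requires
$\bx^0_{T^c}\ne0$. For each such $T$ the right-hand side is a non-degenerate
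Gaussian vector independent of $F_T$, which forces $|T|=P$. Then $F_T$ is
invertible, and the signs on $T$ determine the multiplier.

Apart from the atom at $\bx^0$, the terms of eq.~(\ref{mixture}) are thus
distinguished by the number $\|\bx\|_0$ of non-zero elements.

\begin{corollary}\label{cor1}
For $p=1$ and every $\bx^0$, $\alpha\in(0,1)$ and Borel set $\cA$ not
containing $\bx^0$,
\begin{equation}
\Pr(\hx_P\in\cA)=
\frac{\Pr(\xrs\in\cA,\ \|\xrs\|_0=P)}{w_P(\alpha)} .
\label{conditioning}
\end{equation}
In particular, for $\bx^0\ne0$, the law of $\hx_P$ given failure is the law of
$\xrs$ given that $\xrs\ne\bx^0$ and $\|\xrs\|_0=P$.
\end{corollary}

A failed $L_1$-reconstruction can therefore be sampled exactly without a
matrix. One draws $\bz$, computes $\xrs$ through the two scalars $\tau$ and
$\theta$, and accepts it if it differs from $\bx^0$ and exactly $P$ sites
survive the threshold. For $\alpha=P/N$, the mean number of trials is at most
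$\sqrt{\pi N}/\Pr(\mbox{failure})$.

As an example of a finite-size consequence, suppose that $\|\bx^0\|_0<P$, and
put $\alpha=P/N$. An accepted $\xrs$ has a non-zero element at a site where
$x_i^0=0$, so $\theta<\tau\max_i|z_i|$. It follows that
$\max_i|u_i|\le2\tau\max_i|z_i|$, where $\tau=|\bu|/\sqrt P$. Since
$\Pr(|z_i|>t)\le2e^{-t^2/2}$, we find
\begin{equation}
\Pr\Big(\max_i|\widehat x_i-x^0_i|>\frac{2t}{\sqrt P}\,|\hx_P-\bx^0|\Big)
\le2\sqrt\pi\,N^{3/2}e^{-t^2/2}.
\end{equation}
With high probability, an error is therefore spread over at least of order
$P/\ln N$ sites. This holds whatever the magnitudes of the signal, and however
close $P$ is to the threshold.

\subsection{$p\ge1$}

We parametrize the pairs $(\bx,\bv)$ with $\bv\in\partial f(\bx)$ by
$\br=\bx+\bv$. Then $x_i=\eta_1(r_i)$, and we write
\[
dx_i=J_i\,dr_i,\qquad dv_i=(1-J_i)\,dr_i,\qquad J_i=\eta_1'(r_i)\in[0,1].
\]
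We exclude the points with $\bu=0$ or $\bv=0$ and, for $p=1$, those with some
$|r_i|=1$. As usual, $\delta(g)\,d\br$ is the surface measure on the regular
part of $\{g=0\}$ divided by $|\nabla g|$. Let
\begin{equation}
\Delta_T(\bu,\bv)=|\bu_{T^c}|^2|\bv_T|^2+(\bu_T\cdot\bv_T)^2 .
\end{equation}

\begin{theorem}\label{thm2}
Let $p\ge1$ and $\bx^0\ne0$. The joint law of the $L_p$-reconstruction and its
multiplier, restricted to the event of failure, is
\begin{equation}
\nu_P=\frac{\Gamma(\frac{P+1}2)\,\Gamma(\frac{N-P+1}2)}{\pi^{N/2}}
\sum_{|T|=P}
\frac{\Delta_T(\bu,\bv)\,\delta(\bu\cdot\bv)}{|\bu|^{P+1}\,|\bv|^{N-P+1}}
\prod_{i\in T}dx_i\prod_{i\notin T}dv_i .
\label{density}
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{appB}. For $p=1$, only the term in which
$T$ is the support of $\bx$ is present.

The case $p=2$ offers a check. There $\bv=2\bx$, and $\bu\cdot\bv=0$ is the
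sphere with diameter $[0,\bx^0]$. On this sphere
$\sum_{|T|=P}\Delta_T=\binom{N-2}{P-1}|\bu|^2|\bv|^2$, and the surface measure
of $q=|\bu|^2/|\bx^0|^2$ is proportional to $(q(1-q))^{(N-3)/2}dq$.
Eq.~(\ref{density}) thus gives $q$ the beta distribution with parameters
$(N-P)/2$ and $P/2$, as it must for a random orthogonal projection.

\subsection{$p=1$ and $N\to\infty$}

Now let the $x_i^0$ be i.i.d.\ and independent of $F$, with
$\Pr(x_i^0\ne0)=\rho\in(0,1)$. Their distribution is fixed and otherwise
arbitrary. We assume that $P=\alpha N+o(\sqrt N)$, where
\begin{equation}
0<\alpha<\alpha_c(\rho)=
\min_{\lambda\ge0}\big\{\rho(1+\lambda^2)+(1-\rho)\,\E(|z|-\lambda)_+^2\big\}.
\label{alphac}
\end{equation}
For a solution $(\tau,\theta)$ of eq.~(\ref{RS}), let $\mu$ be the law of the
single site $\omega=(x^0,x,v)$, where $v=(x^0+\tau z-x)/\theta$. We define
functions of $\omega$ by
\begin{equation}
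U=\frac{x-x^0}\tau,\quad V=\frac{\theta v}\tau,\quad B=1_{\{x\ne0\}},\quad
s_1=B-zU,\quad s_2=1-B-zV,
\end{equation}
where $z=U+V$, and constants by
\begin{equation}
A=\E[(1-B)U^2],\quad C=\E[BUV],\quad D=\E[BV^2],\quad W=AD+C^2>0 .
\end{equation}
The true sites are $\widehat\omega_i=(x_i^0,\widehat x_i,\widehat v_i)$, where
we put $\widehat v_i={\rm sgn}\,x_i^0$ in the case of success.

\begin{theorem}\label{thm3}
Eq.~(\ref{RS}) has a unique solution $\tau,\theta>0$, and the following hold as
$N\to\infty$.

{\rm (a)} The total variation distance between the law of
$(\widehat\omega_1,\ldots,\widehat\omega_n)$ and $\mu^{\otimes n}$ tends to
zero if and only if $n/N\to0$.

{\rm (b)} For every measurable $\psi$ that is square integrable under $\mu$,
\begin{equation}
\frac1{\sqrt N}\sum_{i=1}^N\big(\psi(\widehat\omega_i)-\E\psi\big)
\ \longrightarrow\
\mathcal N\big(0,\ \Var(\psi-\kappa_1UV-\kappa_2B)\big)
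\label{clt}
\end{equation}
in distribution. Here $\kappa_1$ and $\kappa_2$ are the unique constants that
make $\psi-\kappa_1UV-\kappa_2B$ uncorrelated with $s_1$ and $s_2$, and all
moments refer to $\mu$.

{\rm (c)} In particular, ${\rm MSE}=N^{-1}|\hx_P-\bx^0|^2$ satisfies
\begin{equation}
\sqrt N\Big(\frac{\rm MSE}{\alpha\tau^2}-1\Big)\ \longrightarrow\
\mathcal N\Big(0,\ \frac{\Var\big[(D+C)UV-(D-C)B\big]}{W^2}-\frac2\alpha\Big).
\label{mse}
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{appC}. No continuity of $\psi$ is needed,
so eq.~(\ref{clt}) also covers the numbers of missed and of falsely detected
elements. The variance differs in general from the value $\Var\psi$ for
independent sites. The two corrections come from the relations
$\bu\cdot\bv=0$ and $\|\bx\|_0=P$, which a failed reconstruction obeys exactly.

\section{Summary and discussion}

In summary, the RS equations of the $L_p$-reconstruction have an exact meaning
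at every system size. Written for $N$ sites, they generate the true
reconstruction with a number of constraints drawn from the law $w_k(\alpha)$,
which is the same for all signals and all convex costs. For $p=1$, this
randomness is removed by counting the non-zero elements. For all $p\ge1$, it is
removed by comparing powers of $\alpha/(1-\alpha)$, which gives
eq.~(\ref{density}). The link between the replica method and combinatorial
geometry, observed in \cite{KWT} for the threshold, thus extends to the whole
distribution of the reconstructed vector.

The argument uses convexity and rotational invariance in an essential way. It
says nothing about $p<1$, or about non-Gaussian matrices with independent
entries. It also concerns one value of $P$ at a time. Since
eq.~(\ref{density}) is exact for rare events as well, it should give the large
deviations of the error on both sides of $\alpha_c(\rho)$. We have not carried
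out that evaluation.

\appendix

\section{Derivation of eq.~(\ref{mixture})}\label{appA}

We use the following facts on conic intrinsic volumes
\cite[Section~6.5]{SW}, \cite{ALMT,AL}. Let $\Phi$ be a face of a polyhedral
cone $\cC$, with linear span $L$, and let $\Phi^*=\cC^*\cap L^\perp$. Let
$\beta(\Phi)$ and $\gamma(\Phi)$ be the fractions of the unit spheres of $L$
and $L^\perp$ occupied by $\Phi$ and $\Phi^*$, respectively, with the value one
in dimension zero. The intrinsic volumes
\[
{\sf v}_j(\cC)=\sum_{\dim\Phi=j}\beta(\Phi)\gamma(\Phi),\qquad 0\le j\le N,
\]
sum to one, and they extend continuously to all closed convex cones. For the
circular cone, ${\sf v}_{N-k}(\cC_\alpha)=w_k(\alpha)$ \cite{Amelunxen,ALMT}.

{\em Smooth costs.} Suppose first that $f$ is differentiable and strictly
convex. We may assume that $\bx^0$ is not its global minimizer, since otherwise
every vector in eq.~(\ref{mixture}) equals $\bx^0$. Let $\cC$ be polyhedral,
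and let $O$ be a uniformly distributed orthogonal matrix. For a face $\Phi$
with span $L$, put
\[
\bx_\Phi=\bx(OL),\qquad \bu_\Phi=\bx_\Phi-\bx^0\in OL,\qquad
\bv_\Phi=\nabla f(\bx_\Phi)\in OL^\perp .
\]
By the optimality condition, $\bx(O\cC)-\bx^0$ lies in the relative interior of
$O\Phi$ if and only if
\begin{equation}
O^{\rm T}\bu_\Phi\in{\rm relint}\,\Phi
\quad\mbox{and}\quad
O^{\rm T}\bv_\Phi\in\Phi^*,
\label{face}
\end{equation}
and in that case $\bx(O\cC)=\bx_\Phi$.

If $L\ne\{0\}$, then $\bu_\Phi\ne0$ almost surely, because otherwise the fixed
non-zero vector $\nabla f(\bx^0)$ would be orthogonal to $OL$. If $L\ne\mR^N$,
then $\bv_\Phi\ne0$ almost surely, because otherwise $OL$ would contain the
fixed non-zero vector $\hx_0-\bx^0$.

Now replace $O$ by $OR$, where $R$ acts on $L$ and on $L^\perp$ by independent
uniform orthogonal maps. This changes neither the law of $O$ nor the vectors
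$\bx_\Phi,\bu_\Phi,\bv_\Phi$. Given $O$, the event (\ref{face}) then has
probability $\beta(\Phi)\gamma(\Phi)$. Moreover, $\bx_\Phi$ has the law of
$\hx_{N-\dim\Phi}$. Summing over the faces, we obtain, for bounded continuous
$G$,
\begin{equation}
\E\,G(\bx(O\cC))=\sum_{k=0}^N{\sf v}_{N-k}(\cC)\,\E\,G(\hx_k).
\label{polyhedral}
\end{equation}
Take increasing polyhedral cones whose union is dense in $\cC_\alpha$. For each
$O$, their minimizers stay in a compact sublevel set of $f$, and every limit
point minimizes $f$ on $\bx^0+O\cC_\alpha$. By strict convexity they converge
to $\bx(O\cC_\alpha)$, which has the law of $\xrs$. This proves
eq.~(\ref{mixture}) for such $f$.

{\em General costs.} For $0<\epsilon<1$, let $\widetilde f_\epsilon$ be the
convolution of $f$ with a smooth symmetric probability density, supported in a
ball of radius at most $\epsilon$. Then $\widetilde f_\epsilon\ge f$. We take
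the support so small that $\widetilde f_\epsilon\le f+\epsilon^2$ on
$\{f\le f(\bx^0)\}$. Put
$f_\epsilon(\bx)=\widetilde f_\epsilon(\bx)+\epsilon|\bx-\bx^0|^2$. For any
closed convex cone $\cC$, the minimizer $\bx_\epsilon$ of $f_\epsilon$ on
$\bx^0+\cC$ satisfies
\[
f(\bx_\epsilon)+\epsilon|\bx_\epsilon-\bx^0|^2
\le f(\bx(\cC))+\epsilon|\bx(\cC)-\bx^0|^2+\epsilon^2 .
\]
Hence $f(\bx_\epsilon)\to f(\bx(\cC))$ and
$|\bx_\epsilon-\bx^0|^2\le|\bx(\cC)-\bx^0|^2+\epsilon$, so
$\bx_\epsilon\to\bx(\cC)$. Letting $\epsilon\to0$ in the identity for
$f_\epsilon$ proves Theorem~\ref{thm1}.

{\em Multipliers for $p=1$.} The gradients $\nabla f_\epsilon(\bx_\epsilon)$
are bounded, and each of their limit points is a multiplier for $\bx(\cC)$.
Suppose that $p=1$ and $\bx(\cC)\notin\{0,\bx^0\}$. Then the multiplier is
unique. For $\cC=\ker F$ this holds almost surely by Section~\ref{secp1}. For
$\cC=\cC_\alpha(\bz)$, eq.~(\ref{KKT}) fixes its direction, and
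$\max_i|v_i|=1$ fixes its length. The gradients therefore converge. Apply the
identity for $f_\epsilon$ to $G(\bx,\nabla f_\epsilon(\bx))$, where $G$ is
bounded, continuous and zero for $\bx$ near $0$ and $\bx^0$. In the limit, we
see that eq.~(\ref{mixture}) also holds for the pairs $(\bx,\bv)$ on the set
$\bx\notin\{0,\bx^0\}$.

\section{Derivation of eq.~(\ref{density})}\label{appB}

Consider the map and the surface
\[
\Lambda(\br)=\sqrt\alpha\,\frac{\bu}{|\bu|}+\sqrt{1-\alpha}\,\frac{\bv}{|\bv|},
\qquad \Sigma=\{\br:\ \bu\cdot\bv=0\}.
\]
By eq.~(\ref{KKT}), a point $\br\in\Sigma$ is optimal for $\cC_\alpha(\bz)$
exactly when $\bz=\sqrt N\Lambda(\br)$. Let $\Sigma_0$ be a relatively open
part of $\Sigma$ with two properties:

(i) $\Lambda$ is continuously differentiable near $\Sigma_0$, and
$\nabla(\bu\cdot\bv)\ne0$ on $\Sigma_0$;

(ii) each $\br\in\Sigma_0$ gives the only minimizer and the only multiplier for
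$\bz=\sqrt N\Lambda(\br)$.

\noindent
Then $\Lambda$ is injective on $\Sigma_0$, and the law of the RS pair on
$\Sigma_0$ is the pull-back by $\Lambda$ of the uniform law
$\Gamma(N/2)\pi^{-N/2}\delta(|\by|^2-1)\,d\by$ on the unit sphere. Since
$|\Lambda|^2-1=2\sqrt{\alpha(1-\alpha)}\,\bu\cdot\bv/(|\bu||\bv|)$, the change
of variables formula gives this law as
\begin{equation}
\frac{\Gamma(N/2)}{2\pi^{N/2}}\,
\frac{|\bu||\bv|}{\sqrt{\alpha(1-\alpha)}}\,
|\det\Lambda'(\br)|\,\delta(\bu\cdot\bv)\,d\br .
\label{pullback}
\end{equation}

The $i$th column of the Jacobian matrix $\Lambda'$ is
\[
J_i\frac{\sqrt\alpha}{|\bu|}\Big(\bm e_i-\frac{u_i\bu}{|\bu|^2}\Big)
+(1-J_i)\frac{\sqrt{1-\alpha}}{|\bv|}\Big(\bm e_i-\frac{v_i\bv}{|\bv|^2}\Big).
\]
We expand the determinant by linearity in the columns, and let $T$ be the set
of columns in which the first term is chosen. With the scalar factors removed,
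the matrix for $T$ is a perturbation of the identity of rank at most two. Its
determinant is
\[
\Big(1-\frac{|\bu_T|^2}{|\bu|^2}\Big)\Big(1-\frac{|\bv_{T^c}|^2}{|\bv|^2}\Big)
-\frac{(\bu_T\cdot\bv_T)(\bu_{T^c}\cdot\bv_{T^c})}{|\bu|^2|\bv|^2}
=\frac{\Delta_T(\bu,\bv)}{|\bu|^2|\bv|^2}\qquad\mbox{on }\Sigma .
\]
This is non-negative, and it vanishes when $T$ is empty or full. Collecting the
terms with $|T|=k$ and using eq.~(\ref{weights}), we find that
\begin{equation}
\mbox{the law of the RS pair on $\Sigma_0$ is }\ \sum_{k=1}^{N-1}w_k(\alpha)\,\nu_k ,
\label{expansion}
\end{equation}
where $\nu_k$ is the right-hand side of eq.~(\ref{density}) with $P=k$.

{\em The case $p>1$.} The function $\eta_1$ is continuously differentiable, and
(ii) follows from strict convexity and differentiability of $f$. At a critical
point of $\bu\cdot\bv$ we have $J_iv_i+(1-J_i)u_i=0$, and hence $u_iv_i\le0$,
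for every $i$. On $\Sigma$ this forces $u_iv_i=0$, that is,
$x_i\in\{0,x_i^0\}$, for every $i$. These finitely many points correspond to
finitely many values of $\bz$. We remove them and take the rest of $\Sigma$ as
$\Sigma_0$. Eq.~(\ref{expansion}) is then the law of the RS pair on
$\bx\notin\{0,\bx^0\}$, for every $\alpha$. As shown in Appendix~\ref{appA},
$\hx_k\notin\{0,\bx^0\}$ almost surely for $1\le k\le N-1$. Comparison with
eq.~(\ref{mixture}) and the linear independence of $w_1,\ldots,w_{N-1}$ prove
eq.~(\ref{density}).

{\em The case $p=1$.} Fix a set $T$ with $|T|=P$ and signs on $T$. Consider the
open cell on which $\bx$ has this support and these signs, and $|v_i|<1$ off
$T$. By eq.~(\ref{generic}), a failed reconstruction lies in such a cell. If
$\bx^0_{T^c}=0$, the cell carries no failure probability, and $\Delta_T=0$ on
its intersection with $\Sigma$.

Otherwise, let $\Sigma_0$ be this intersection. Property (i) holds because
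$\bu\cdot\bv$ is affine and non-constant on the cell. To check (ii), let $\bx'$
be another minimizer for the same $\bz$. Then equality holds throughout
\[
f(\bx')\ge f(\bx)+\bv\cdot\bu'\ge f(\bx).
\]
The second equality puts $\bu'$ on the ray through $\bu$. The first gives
$\bv\in\partial f(\bx')$, so $\bx'_{T^c}=0$ and $\bu'_{T^c}=\bu_{T^c}\ne0$.
Hence $\bu'=\bu$, and the multiplier is unique as in Appendix~\ref{appA}. On
this cell, only the term $k=P$ is present in eq.~(\ref{expansion}) and in
eq.~(\ref{mixture}) for pairs. Dividing by $w_P(\alpha)$ completes the proof.

\section{Treatment of the large system limit}\label{appC}

{\em The single site.} Put $b=1/\tau$ and $\lambda=\theta/\tau$, at first with
arbitrary positive values. Then $V$ is $bx^0+z$ truncated to
$[-\lambda,\lambda]$, and $U=z-V$. In particular, $U$ and $V$ have all moments.
Gaussian integration by parts gives $\E zU=\E B$ and $\E zV=1-\E B$, that is,
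\begin{equation}
\E U^2=\E B-\E UV,\qquad \E V^2=1-\E B-\E UV .
\label{stein}
\end{equation}
Eq.~(\ref{RS}) is therefore equivalent to $\E B=\alpha$ and $\E UV=0$.

The first of these equations determines a continuous function $\lambda(b)$. As
$b\to0$, it tends to some $\lambda_0>0$, and
$\E UV\to\lambda_0\E(|z|-\lambda_0)_+>0$. Next take $b\to\infty$ along a
sequence on which $\lambda(b)$ converges in $[0,\infty]$. Fatou's lemma and
eq.~(\ref{alphac}) give $\liminf\E U^2\ge\alpha_c(\rho)>\alpha$, so $\E UV$ is
eventually negative. Hence a solution exists. We fix any one, and prove
uniqueness at the end.

Given $x^0$, the density of the site with respect to $dx$ on $\{B=1\}$ and $dv$
on $\{B=0\}$ is
\begin{equation}
(2\pi)^{-1/2}\,b^B\lambda^{1-B}\exp\big[-(bu+\lambda v)^2/2\big].
\label{site}
\end{equation}
Let $\nabla$ denote the gradient in $(\ln b,\ln\lambda)$. The gradient of the
logarithm of eq.~(\ref{site}) is $\bm s=(s_1,s_2)$. Taking the mean of the
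second derivatives at the solution gives
\begin{equation}
\E\bm s=0,\qquad \E s_1^2=2\alpha,\qquad \E s_2^2=2(1-\alpha),\qquad
\E s_1s_2=0 .
\label{fisher}
\end{equation}
At fixed $(x^0,z)$ we have $\nabla U=-\nabla V=((1-B)U,\,-BV)$. At the
solution, therefore, $\nabla\E U^2=(2A,-2C)$ and $\nabla\E V^2=(2C,2D)$. We
also have $\nabla\E B=\E[B\bm s]$ and, because $\E UV=0$,
$\nabla\E UV=\E[UV\bm s]$. Differentiating eq.~(\ref{stein}) now yields
\begin{equation}
M=\begin{pmatrix}\E[UVs_1]&\E[UVs_2]\\ \E[Bs_1]&\E[Bs_2]\end{pmatrix}
=\begin{pmatrix}-A-C&C-D\\ A-C&-C-D\end{pmatrix},\qquad \det M=2W .
\label{M}
\end{equation}
In particular, $\kappa_1$ and $\kappa_2$ are well defined.

{\em A local limit theorem.} Let the sites $\omega_i$ be i.i.d.\ with law
$\mu$. For a vector $\Psi$ of square integrable functions, put
$S_N(\Psi)=N^{-1/2}\sum_i(\Psi(\omega_i)-\E\Psi)$. Let $\cG$ be the centered
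Gaussian field indexed by such functions, with their covariances under $\mu$.
We claim that, if $y_N=o(\sqrt N)$ and $P_N=\alpha N+o(\sqrt N)$, then for
bounded continuous $G$,
\begin{equation}
N\,\E\Big[\delta\Big(\sum_iU_iV_i-y_N\Big)1_{\{\sum_iB_i=P_N\}}\,G(S_N(\Psi))\Big]
\to\E\big[\delta(\cG(UV))\,\delta(\cG(B))\,G(\cG(\Psi))\big].
\label{llt}
\end{equation}
On the left, the delta function is evaluated by eliminating one non-zero $x_i$,
in which its argument is affine on each cell. This agrees with its meaning in
eq.~(\ref{density}).

By the continuity theorem for finite measures, it suffices to treat
$G(\bm\xi)=e^{{\rm i}\bm t\cdot\bm\xi}$. Let $\chi_j$ be the characteristic
function of $(UV,\Psi-\E\Psi)$ given $B=j$. On $\{B=1\}$ we have
$UV=\lambda(\pm z-\lambda)$, so $UV$ has a bounded conditional density.
Plancherel's identity then bounds $\int|\chi_1(q,\bm t)|^2dq$ uniformly in
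$\bm t$. The left-hand side of eq.~(\ref{llt}) is a convolution containing at
least two bounded integrable factors, so it is continuous in $y_N$. By Fourier
inversion it equals
\[
\sqrt N\Pr\Big(\sum_iB_i=P_N\Big)\int\frac{dq}{2\pi}\,
e^{-{\rm i}qy_N/\sqrt N}\,
\chi_1\Big(\frac{q}{\sqrt N},\frac{\bm t}{\sqrt N}\Big)^{P_N}
\chi_0\Big(\frac{q}{\sqrt N},\frac{\bm t}{\sqrt N}\Big)^{N-P_N}.
\]
The prefactor tends to the density of $\cG(B)$ at zero. The integrand tends to
the characteristic function of $(\cG(UV),\cG(\Psi))$ given $\cG(B)=0$. For
$|q|\le\epsilon\sqrt N$ with small $\epsilon$, a second-order expansion of
$\chi_1$ bounds the integrand by $e^{c_1-c_2q^2}$ with $c_2>0$. For
$|q|>\epsilon\sqrt N$ and large $N$, the factor $|\chi_1|$ is bounded away from
one. Together with the bound on $\int|\chi_1|^2$, this makes the contribution
of that range exponentially small. Dominated convergence proves
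eq.~(\ref{llt}).

{\em Comparison with independent sites.} Divide eq.~(\ref{density}) by the
product of the densities (\ref{site}), and average over $\bx^0$. The signal
$\bx^0=0$ contributes to neither side. On failure, the true sites have the law
\begin{equation}
R_N\,\delta(\bU\cdot\bV)\,1_{\{\sum_iB_i=P\}}\,\mu^{\otimes N},
\label{ratio}
\end{equation}
where, with $T=\{i:B_i=1\}$,
\[
R_N=2^{N/2}\,\Gamma\Big(\frac{P+1}2\Big)\Gamma\Big(\frac{N-P+1}2\Big)
\frac{\Delta_T(\bU,\bV)\,e^{(|\bU|^2+|\bV|^2)/2}}{|\bU|^{P+1}|\bV|^{N-P+1}} .
\]
Take $\Psi=(U^2,V^2,(1-B)U^2,BUV,BV^2,\psi)$, and let $\xi_1,\xi_2$ be the
first two components of $S_N(\Psi)$. Uniformly for bounded $S_N(\Psi)$, we have
$\Delta_T/N^2\to W$, and Stirling's formula gives
\begin{align}
\frac{R_N}N\ \to\ R_\infty
&=\frac{2\pi W}{\sqrt{\alpha(1-\alpha)}}
\exp\Big[\frac{\xi_1^2}{4\alpha}+\frac{\xi_2^2}{4(1-\alpha)}\Big]\nonumber\\
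&=2W\int_{\mR^2}d\bm t\,
\exp\big[-t_1\xi_1-t_2\xi_2-\alpha t_1^2-(1-\alpha)t_2^2\big].
\label{Rinf}
\end{align}
Let $G$ be continuous with compact support. By eqs.~(\ref{llt}) and
(\ref{ratio}), the mean of $G(S_N(\Psi))$ for the true sites, restricted to
failure, tends to
\[
\mathcal L(G)=
\E\big[\delta(\cG(UV))\,\delta(\cG(B))\,R_\infty\,G(\cG(\Psi))\big],
\]
where now $\xi_1=\cG(U^2)$ and $\xi_2=\cG(V^2)$.

Under the two constraints, $\xi_j=-\cG(s_j)$. By eq.~(\ref{fisher}), the
integrand in eq.~(\ref{Rinf}) is then
$\exp[\cG(\bm t\cdot\bm s)-\frac12\Var(\bm t\cdot\bm s)]$. Weighting by this
factor shifts each $\cG(\phi)$ by $\bm t\cdot\E[\phi\bm s]$. Writing
$\bm\zeta=(\cG(UV),\cG(B))^{\rm T}$, we obtain
\begin{align}
\mathcal L(G)&=2W\int d\bm t\ \E\Big[\delta(\bm\zeta+M\bm t)\,
G\big(\cG(\Psi)+\E[\Psi\bm s^{\rm T}]\bm t\big)\Big]\nonumber\\
&=\E\,G\big(\cG(\Psi)-\E[\Psi\bm s^{\rm T}]M^{-1}\bm\zeta\big),
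\label{limit}
\end{align}
because $\det M=2W$.

{\em Proof of (b) and (c).} The limit (\ref{limit}) has total mass one, while
the measures that converge to it have mass at most one. Hence no mass escapes:
the probability of failure tends to one, and the convergence holds in
distribution. The last component of the limit is
$\cG(\psi-\kappa_1UV-\kappa_2B)$ with
$(\kappa_1,\kappa_2)=\E[\psi\bm s^{\rm T}]M^{-1}$. This proves (b).

For (c), put $Y=(D+C)UV-(D-C)B$. Eq.~(\ref{M}) gives $\E Ys_1=-2W$ and
$\E Ys_2=0$. For $\psi=U^2=-s_1+B-UV$, the corrected function in
eq.~(\ref{clt}) is therefore $-s_1-\alpha Y/W$. Its variance is
$\alpha^2\Var(Y)/W^2-2\alpha$, and division by $\alpha^2$ gives
eq.~(\ref{mse}).

{\em Proof of (a).} We argue as for conditioned exponential families \cite{DF},
and take $\psi=0$. Let $n=o(N)$. By eq.~(\ref{ratio}), the law of the first $n$
true sites, restricted to failure, has a density $\ell_N$ with respect to
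$\mu^{\otimes n}$. It is obtained by integrating over the other $N-n$ sites.

Under $\mu^{\otimes n}$, the centered sums of $\Psi$, $UV$ and $B$ over the
first $n$ sites are $o(\sqrt N)$ in probability. Along any sequence of
configurations with this property, eqs.~(\ref{llt}) and (\ref{Rinf}) apply to
the other $N-n$ sites. Since $R_N\ge0$, they give
$\liminf\ell_N\ge\mathcal L(G)$ for every continuous $G$ of compact support
with $0\le G\le1$. Hence $\liminf\ell_N\ge1$. The total variation distance is
at most $\int(1-\ell_N)_+\,d\mu^{\otimes n}$, which therefore tends to zero.

Conversely, suppose that $n/N\to\gamma>0$ along a subsequence. Given failure,
the support of $\hx_P$ is a uniformly distributed set of $P$ sites, by
exchangeability. The number of non-zero elements among the first $n$ is then
hypergeometric, whereas under $\mu^{\otimes n}$ it is binomial. After
subtracting $\alpha n$ and dividing by $\sqrt n$, these two numbers have
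centered Gaussian limits with variances $(1-\gamma)\alpha(1-\alpha)$ and
$\alpha(1-\alpha)$. So the distance does not tend to zero.

Finally, the case $n=1$ shows that every solution of eq.~(\ref{RS}) gives the
same law $\mu$. This law determines $\tau$ and $\theta$ through
$\E u^2=\alpha\tau^2$ and $\theta^2\E v^2=(1-\alpha)\tau^2$, so the solution is
unique. This completes the proof of Theorem~\ref{thm3}.

\begin{thebibliography}{99}

\bibitem{CRT} Cand\`es E J, Romberg J and Tao T, 2006
{\em IEEE Trans. Inf. Theory} {\bf 52} 489

\bibitem{DonohoCS} Donoho D L, 2006 {\em IEEE Trans. Inf. Theory} {\bf 52} 1289

\bibitem{KWT} Kabashima Y, Wadayama T and Tanaka T, A typical reconstruction
limit of compressed sensing based on $L_p$-norm minimization, 2009
{\em J. Stat. Mech.} L09003 (arXiv:0907.0914)

\bibitem{Donoho} Donoho D L, 2006 {\em Discrete Comput. Geom.} {\bf 35} 617

\bibitem{DT} Donoho D L and Tanner J, 2009 {\em J. Amer. Math. Soc.} {\bf 22} 1

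\bibitem{RFG} Rangan S, Fletcher A K and Goyal V K, 2012
{\em IEEE Trans. Inf. Theory} {\bf 58} 1902

\bibitem{BM} Bayati M and Montanari A, 2012
{\em IEEE Trans. Inf. Theory} {\bf 58} 1997

\bibitem{LW} Li Y and Wei Y, Minimum $\ell_1$-norm interpolators: precise
asymptotics and multiple descent, 2021 arXiv:2110.09502

\bibitem{Gordon} Gordon Y, 1988 {\em Geometric Aspects of Functional Analysis}
(Lecture Notes in Mathematics vol 1317) (Berlin: Springer) p 84

\bibitem{Stojnic1} Stojnic M, A framework to characterize performance of LASSO
algorithms, 2013 arXiv:1303.7291

\bibitem{TOH} Thrampoulidis C, Oymak S and Hassibi B, 2015
{\em Proc. 28th Conf. on Learning Theory} p 1683

\bibitem{MM} Miolane L and Montanari A, 2021 {\em Ann. Statist.} {\bf 49} 2313

\bibitem{AMS} Asgari K, Montanari A and Saeed B, Local minima of the empirical
risk in high dimension: general theorems and convex examples, 2025
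arXiv:2502.01953

\bibitem{ALMT} Amelunxen D, Lotz M, McCoy M B and Tropp J A, 2014
{\em Inf. Inference} {\bf 3} 224 (arXiv:1303.6672)

\bibitem{Stojnic2} Stojnic M, Random linear systems with sparse solutions --
finite dimensions, 2016 arXiv:1612.06344

\bibitem{GNP} Goldstein L, Nourdin I and Peccati G, 2017
{\em Ann. Appl. Probab.} {\bf 27} 1 (arXiv:1411.6265)

\bibitem{Zhou} Zhou Q, 2014 {\em J. Amer. Statist. Assoc.} {\bf 109} 1495

\bibitem{Tian} Tian Harris X, Panigrahi S, Markovic J, Bi N and Taylor J,
Selective sampling after solving a convex problem, 2016 arXiv:1609.05609

\bibitem{SW} Schneider R and Weil W, 2008
{\em Stochastic and Integral Geometry} (Berlin: Springer)

\bibitem{Glasauer} Glasauer S, 1995 {\em Integralgeometrie konvexer K\"orper im
sph\"arischen Raum}, PhD thesis, Universit\"at Freiburg

\bibitem{AB} Amelunxen D and B\"urgisser P, 2015
{\em Math. Program.} {\bf 149} 105

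\bibitem{AL} Amelunxen D and Lotz M, 2017
{\em Discrete Comput. Geom.} {\bf 58} 371

\bibitem{Amelunxen} Amelunxen D, 2011 {\em Geometric analysis of the condition
of the convex feasibility problem}, PhD thesis, Universit\"at Paderborn

\bibitem{DF} Diaconis P and Freedman D A, 1988
{\em J. Theoret. Probab.} {\bf 1} 381

\end{thebibliography}

\end{document}
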